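# A SHORT STABILITY AND CONVERGENCE PROOF FOR A NEURODYNAMIC MODEL ON A CLASS OF NON-CONVEX QUADRATIC PROBLEMS WITH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

In this paper, the stability and global convergence theorem of Malek and Hosseinipour-Mahani for a recurrent neural network is re-examined. The theorem is false as printed. Its published proof uses two unstated assumptions: the constraints are convex, and the trajectory stays in a region $\aleph$ that is assumed to contain all equilibrium points. With these added to the original hypotheses, the theorem is proved from one Lyapunov function and three short identities. Stability needs only the first assumption. The second can also be dropped when the Hessian of the objective exceeds $-\frac18 I$, which can always be arranged by rescaling the objective. Counterexamples show that neither assumption can simply be omitted.

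## 1. INTRODUCTION

Differential equations whose equilibria are Karush–Kuhn–Tucker (KKT) points have been studied since Arrow, Hurwicz and Uzawa [1]. For convex problems, a recurrent neural network (RNN) of this type was given by Gao [3]. Tang et al. [9] analyzed the primal-dual flow of the augmented Lagrangian, along which the distance to a KKT point never increases. In 2015, Malek and Hosseinipour-Mahani [6] modified Gao's network to treat non-convex quadratic problems. Their main result [6, Theorem 3.9] asserts that if all equilibria lie in the set $\aleph$ defined in (5) below, then every equilibrium is stable and every trajectory converges.

Both assertions are false as printed (Example 4.1), so they cannot be proved at that strength. The argument in [6] uses two further assumptions. It takes the constraint Hessians to be positive semi-definite, and it applies along the whole trajectory an estimate stated only on $\aleph$. Even with both assumptions, its central claim, that the Jacobian of the network is negative semi-definite, is incorrect (Example 4.2). We know of no other proof or correction.

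In this paper, we keep the hypotheses of [6] and assume convex constraints. We prove stability of every equilibrium and convergence of every trajectory that eventually stays in $\aleph$. We also prove convergence from every initial point once the objective has been multiplied by a small positive constant. Without this rescaling, periodic orbits can occur (Example 4.3).

The argument of [6] needs a Jacobian computed in three cases, two Lyapunov functions and the invariance of limit sets. Ours adds three identities so that a single unwanted term cancels. It uses no Jacobian, no distinction between active and inactive constraints, no invariance principle and no Z-matrix theory.

The ingredients of our Lyapunov function are known. They are the squared distance [1], the augmented Lagrangian of Rockafellar [8] and the Moreau envelope [7]. Adding a merit function to the squared distance is usual for neural networks, see [3]. The closest construction we know is the potential of Zhang and Luo [10], who subtract a proximally regularized dual function from an augmented Lagrangian to study a discrete method with linear constraints. Our contribution is the combination that suits the model of [6].

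Section 2 fixes the notation, and Section 3 presents the model and the results. Section 4 contains the counterexamples and Section 5 concludes. The main proofs are in the Appendix.

## 2. PROBLEM FORMULATION

Throughout, $\|\cdot\|$ is the Euclidean norm. Vector inequalities and the positive part $z^+$ are taken componentwise, and $\succeq$, $\succ$ denote the semi-definite and definite orders. We consider

$$\min f(x)\qquad\text{s.t.}\qquad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

where $f(x)=\frac12x^TA_fx+b_f^Tx+c_f$ and $g_i(x)=\frac12x^TA_{g_i}x+b_{g_i}^Tx+c_{g_i}$, with symmetric $n\times n$ matrices. Put $g=(g_1,\dots,g_m)^T$. The Lagrangian and its Hessian in $x$ are

$$L(x,\lambda)=f(x)+\lambda^Tg(x),\qquad Q(\lambda)=A_f+\sum_{i=1}^m\lambda_iA_{g_i}.$$

**Definition 2.1.** A pair $(x^*,\lambda^*)$ is a *KKT point* if $\nabla_xL(x^*,\lambda^*)=0$, $\lambda^*\ge0$, $g(x^*)\le0$ and $\lambda^{*T}g(x^*)=0$.

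**Remark 2.2.** The *standing assumptions* of [6] are the following:

- $A_f\not\succeq0$, and (1) has a global minimizer.
- Some $x_0$ satisfies $g_i(x_0)<0$ for all $i$ (the Slater condition).
- The vectors $b_f,b_{g_i}$ and the off-diagonal entries of $A_f,A_{g_i}$ are non-positive (the Z-matrix condition).

By the classical KKT theorem, a minimizer of a differentiable function under differentiable convex constraints satisfying the Slater condition has a KKT multiplier. So for convex constraints these assumptions give a KKT point. This is the only consequence of them that we need.

## 3. DYNAMICAL SYSTEM

### 3.1. The neurodynamic model

For $y=(x,\lambda)\in\mathbb R^{n+m}$ put

$$\mu=(\lambda+g(x))^+,\qquad s=(-\lambda-g(x))^+,\qquad \nu=\tfrac12(\lambda+\mu).$$

The RNN model of [6] is

$$\dot x=-\nabla_xL(x,\nu),\qquad \dot\lambda=\mu-\lambda, \tag{2}$$

written briefly as $\dot y=H(y)$. The map $H$ is locally Lipschitz, so solutions exist locally and are unique. Since $\mu-s=\lambda+g$ and $\mu^Ts=0$, we have

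$$\dot\lambda=g+s,\qquad \nu=\lambda+\tfrac12\dot\lambda,\qquad \dot\lambda^Ts=-\lambda^Ts,\qquad \nu^Ts=\tfrac12\lambda^Ts. \tag{3}$$

Let $\varepsilon=\max_i(-\lambda_i(0))^+$. From $\dot\lambda+\lambda=\mu\ge0$ we get

$$\lambda_i(t)\ge-\varepsilon e^{-t},\qquad \nu_i(t)\ge-\varepsilon e^{-t}\qquad(t\ge0). \tag{4}$$

Let $\Omega^*$ be the set of equilibrium points of (2), and define

$$\aleph=\{y:\ \lambda\ge0,\ Q(\lambda/2)\succeq0\},\qquad U=\{y:\ Q(\lambda)\succ-\tfrac18I,\ Q(\nu)\succ-\tfrac18I\}. \tag{5}$$

In [6] any subset of our $\aleph$ may be used, so our choice makes the hypothesis $\Omega^*\subseteq\aleph$ weakest. The set $U$ is open. If all $A_{g_i}\succeq0$, then $\aleph\subseteq U$, because $\lambda\ge\lambda/2$ and $\nu\ge\lambda/2$ on $\aleph$.

### 3.2. Equilibrium points and global solutions

The next facts are known [4, 6], and we include their proof for completeness.

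**Proposition 3.1.** The equilibrium points of (2) are the KKT points of (1). If $y^*=(x^*,\lambda^*)\in\Omega^*$ and $u=x-x^*$, then

$$L(x,\lambda^*)=f(x^*)+\tfrac12u^TQ(\lambda^*)u. \tag{6}$$

If moreover $y^*\in\aleph$ and all $A_{g_i}\succeq0$, then $Q(\lambda^*)\succeq0$ and $x^*$ is a global minimizer of (1).

*Proof.* The equation $\mu=\lambda$ is equivalent to $\lambda\ge0$, $g\le0$, $\lambda^Tg=0$, and it implies $\nu=\lambda$. This gives the first claim, and (6) is Taylor's formula. Finally, $Q(\lambda^*)\succeq Q(\lambda^*/2)\succeq0$, so $f(x)\ge L(x,\lambda^*)\ge f(x^*)$ for feasible $x$. □

### 3.3. Stability and convergence analysis

**Definition 3.2.** An equilibrium $y^*$ is *stable* if every neighborhood of $y^*$ contains all forward trajectories that start sufficiently near $y^*$. The model is *globally convergent* if every trajectory tends to an equilibrium.

Fix $y^*\in\Omega^*$ and put

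$$u=x-x^*,\qquad h_i=\tfrac12u^TA_{g_i}u-g_i(x^*),\qquad v=\nabla_xL(x,\lambda),\qquad w=(2I+Q(\lambda))^{-1}v,$$

where $w$ is used only on $U$. Define

$$D=\tfrac12\|y-y^*\|^2,\qquad R=\tfrac14(\|\mu\|^2-\|\lambda\|^2)-\tfrac12\lambda^Tg,\qquad P=\tfrac12v^Tw.$$

These functions are continuously differentiable on $U$, and $P\ge0$ there. The sum $L+R$ is the mean of the ordinary and augmented Lagrangians. The function $P$ is the gap between $L$ and its Moreau envelope $\min_z\{L(z,\lambda)+\|z-x\|^2\}$.

**Lemma 3.3.** Along the trajectories of (2),

$$\dot D=-u^TQ(\lambda^*/2)u-\lambda^{*T}s-\nu^Th-\tfrac12\|\dot\lambda\|^2+\tfrac12\lambda^Ts, \tag{7}$$

$$\dot L+\dot R=-\|\dot x\|^2+\|\dot\lambda\|^2+\tfrac12\lambda^Ts, \tag{8}$$

and, in $U$,

$$\dot P+\dot R=-\|\dot x+2w\|^2-w^T\big(Q(\lambda)+Q(\nu)\big)w-\tfrac12\lambda^Ts. \tag{9}$$

*Proof.* See Appendix. □

The obstacle to using $D$ alone is the term $\frac12\lambda^Ts$ in (7). It cancels when (7), (8) and (9) are added with weights $3$, $1$ and $4$. We therefore set

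$$E=3D+\big(L+R-f(x^*)\big)+4(P+R).$$

**Lemma 3.4.** Let all $A_{g_i}\succeq0$ and $y^*\in\Omega^*\cap\aleph$. Then $h\ge0$, $E(y^*)=0$, and in $U$

$$E\ge\|y-y^*\|^2+\tfrac32\lambda^Ts,\qquad \dot E\le-\tfrac12\|H(y)\|^2-3\nu^Th. \tag{10}$$

In particular, $E\ge\|y-y^*\|^2$ and $\dot E\le-\frac12\|H(y)\|^2$ at the points of $U$ with $\lambda\ge0$.

*Proof.* See Appendix. □

**Theorem 3.5.** Suppose that $A_{g_i}\succeq0$ for $i=1,\dots,m$ and $\emptyset\ne\Omega^*\subseteq\aleph$. Then every trajectory of (2) in $\mathbb R^{n+m}$ exists for all $t\ge0$, and the following hold.

(i) Every equilibrium point is stable.

(ii) A trajectory converges to an equilibrium point if and only if it stays in $U$ from some time on. In particular, it converges if it stays in $\aleph$ from some time on.

(iii) If $A_f\succ-\frac18I$, then the model is globally convergent.

*Proof.* See Appendix. □

**Corollary 3.6.** Suppose that all $A_{g_i}\succeq0$ and $\emptyset\ne\Omega^*\subseteq\aleph$. Choose $\alpha>0$ with $\alpha A_f\succ-\frac18I$. Then the model (2) for the objective $\alpha f$ has only stable equilibria, and from every initial point $x(t)$ converges to a global minimizer of (1).

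*Proof.* The rescaling does not change the minimizers. It maps each KKT point $(x^*,\lambda^*)$ to $(x^*,\alpha\lambda^*)$ and multiplies $Q(\lambda^*/2)$ by $\alpha$. Hence Theorem 3.5 and Proposition 3.1 apply. □

## 4. EXAMPLES

The following examples show why the statement and the proof in [6] have to be changed. All three satisfy the standing assumptions of Remark 2.2 and $\Omega^*\subseteq\aleph$. None is used in the proof of Theorem 3.5.

**Example 4.1.** (Both printed assertions fail with a non-convex constraint) Consider

$$\min\ 3x_1^2+2x_2^2-\tfrac12x_3^2-2x_3\qquad\text{s.t.}\qquad 1-x_1^2-x_2^2\le0,\quad \tfrac12(x_3^2-1)\le0.$$

The KKT points are $x=(\pm1,0,1)$ with $\lambda=(3,3)$, and $x=(0,\pm1,1)$ with $\lambda=(2,3)$. At each of them

$$Q(\lambda/2)=\operatorname{diag}(6-\lambda_1,\,4-\lambda_1,\,\tfrac12)\succ0.$$

Near the equilibrium with $x=(1,0,1)$ the map $H$ is smooth, and the linearized system contains the equation $\dot x_2=2x_2$. A positive eigenvalue of the linearization implies instability [5], so this equilibrium is unstable. Moreover, $x(t)=(0,0,1)$, $\lambda(t)=(t,3)$ is an unbounded trajectory.

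**Example 4.2.** (The Jacobian argument fails with a convex constraint) Let $f=-\frac12x^2-6x$ and $g=\frac12(x^2-9)$. The only equilibrium is $(3,3)$, and $\aleph=\{\lambda\ge2\}$. Near $(1,2)\in\aleph$ we have $H=(x+6-\frac12\lambda x,\,-\lambda)^T$. At that point

$$H=\begin{pmatrix}6\\-2\end{pmatrix},\qquad \nabla H=\begin{pmatrix}0&-\frac12\\0&-1\end{pmatrix},\qquad H^T(\nabla H)H=2>0.$$

This contradicts [6, Theorem 3.8] and invalidates the step from (24) to (25) in [6].

**Example 4.3.** (Global convergence fails with convex constraints) There is a problem (1) with $n=4$ and all $A_{g_i}\succeq0$ for which (2) has a unique equilibrium, with $Q(\lambda^*/2)\succ0$, and also a non-constant periodic trajectory with $\lambda\ge0$. The least eigenvalue of $A_f$ can be taken arbitrarily close to $-3$. The construction is given at the end of the Appendix.

## 5. CONCLUSION

For convex constraints and $\emptyset\ne\Omega^*\subseteq\aleph$, one Lyapunov function gives stability of the model (2), convergence of the trajectories that stay in $\aleph$, and global convergence after rescaling the objective. The unrestricted statement of [6] is false. Stability can fail with a non-convex constraint, and without rescaling global convergence can fail even with convex constraints.

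## FUTURE WORK

The constant $\frac18$ was chosen to keep the arithmetic short. By Example 4.3, the best constant in Theorem 3.5 (iii) lies between $\frac18$ and $3$, and we have not determined it. We also leave open whether, without rescaling, a trajectory that starts in $\aleph$ and later leaves $U$ must converge.

## APPENDIX

**Proof of Lemma 3.3.** Taylor's formula for $L(\cdot,\nu)$ at $x$, followed by (6), gives

$$
\begin{aligned}
u^T\dot x&=L(x^*,\nu)-L(x,\nu)-\tfrac12u^TQ(\nu)u\\
&=\nu^Tg(x^*)-(\nu-\lambda^*)^Tg-\tfrac12u^T\big(Q(\lambda^*)+Q(\nu)\big)u\\
&=-(\nu-\lambda^*)^Tg-u^TQ(\lambda^*/2)u-\nu^Th.
\end{aligned}
$$

By (3),

$$(\lambda-\lambda^*)^T\dot\lambda=(\nu-\lambda^*)^T(g+s)-\tfrac12\|\dot\lambda\|^2.$$

Adding the two equations and using $\nu^Ts=\frac12\lambda^Ts$ proves (7).

Since $\nu=\lambda+\frac12\dot\lambda$, the first equation of (2) reads

$$\tfrac12\sum_i\dot\lambda_i\nabla g_i=-(\dot x+v). \tag{11}$$

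Also $\frac{d}{dt}\|\mu\|^2=2\mu^T(\dot\lambda+\dot g)$. Hence, by (3) and (11),

$$\dot R=\tfrac12\dot\lambda^Ts+\tfrac12\dot\lambda^T\dot g=-\tfrac12\lambda^Ts-\|\dot x\|^2-v^T\dot x. \tag{12}$$

Adding $\dot L=v^T\dot x+\dot\lambda^Tg=v^T\dot x+\|\dot\lambda\|^2+\lambda^Ts$ proves (8).

Finally, (11) gives $\dot v=Q(\lambda)\dot x-2(\dot x+v)$, and $\frac12\frac{d}{dt}Q(\lambda)=Q(\nu)-Q(\lambda)$. Using $v=2w+Q(\lambda)w$, we obtain

$$
\begin{aligned}
\dot P&=w^T\dot v-w^T\big(Q(\nu)-Q(\lambda)\big)w\\
&=v^T\dot x-4w^T\dot x-4\|w\|^2-w^T\big(Q(\lambda)+Q(\nu)\big)w.
\end{aligned}
$$

Adding (12) proves (9). □

**Proof of Lemma 3.4.** The claims $h\ge0$ and $E(y^*)=0$ follow from the definitions. By (3) and Proposition 3.1,

$$R=\tfrac14\|\dot\lambda\|^2+\tfrac12\lambda^Ts,$$

$$L-f(x^*)\ge(\lambda-\lambda^*)^T(\dot\lambda-s)\ge-D-\tfrac12\|\dot\lambda\|^2-\lambda^Ts.$$

Since $P\ge0$, these give $E\ge2D+\frac32\lambda^Ts$.

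Now add (7), (8) and (9) with weights $3$, $1$ and $4$. Using $Q(\lambda^*/2)\succeq0$, $\lambda^{*T}s\ge0$ and $Q(\lambda)+Q(\nu)\succeq-\frac14I$, we get

$$\dot E\le-3\nu^Th-\tfrac12\|\dot\lambda\|^2-\|\dot x\|^2-4\|\dot x+2w\|^2+\|w\|^2.$$

The inequality $\|w\|^2\le\frac12\|\dot x\|^2+\frac12\|\dot x+2w\|^2$ completes the proof. □

**Proof of Theorem 3.5.** Fix $y^*\in\Omega^*$ and put $r=\|y-y^*\|^2$. Each convex $g_i$ has an affine minorant, so $s$ grows at most linearly in $y$, while $h$ grows at most quadratically. By (4) and (7), $\dot r\le\mathrm{const}\cdot(1+r)$ along each trajectory. Hence trajectories exist for all $t\ge0$.

Choose $C>0$, depending only on the problem and $y^*$, with $3\sum_i(s_i+h_i)\le C(1+r)$. We claim that if $4C\varepsilon\le1$ and $y(t)\in U$ on $[0,T]$, then

$$r(t)+\tfrac12\int_0^t\|H(y(\tau))\|^2d\tau\le K:=2E(y(0))+4C\varepsilon\qquad(0\le t\le T). \tag{13}$$

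Let $M=\max_{[0,T]}r$. Integrating (10) and using (4), we see that the left side is at most

$$E(y(0))+2C\varepsilon(1+M)\le\tfrac12(K+M).$$

Therefore $M\le K$, and (13) follows.

(i) Take any closed ball in $U$ with center $y^*$ and radius $\rho>0$. As $y(0)\to y^*$, both $\varepsilon$ and $K$ tend to $0$. So for $y(0)$ near $y^*$ we have $4C\varepsilon\le1$ and $K<\rho^2$, and by (13) the trajectory never reaches the boundary of the ball.

(ii) Necessity holds because $U$ is open and contains $\Omega^*$. For sufficiency, use (4) to shift the time origin so that $4C\varepsilon\le1$ and $y(t)\in U$ for all $t\ge0$. By (13), the trajectory is bounded and $\|H(y(t))\|^2$ is integrable. Hence there are times $t_k\to\infty$ with $y(t_k)\to\bar y$ and $H(\bar y)=0$. The equilibrium $\bar y$ is stable by (i), so $y(t)\to\bar y$.

(iii) By (4), both $Q(\lambda)$ and $Q(\nu)$ are $\succeq A_f-\varepsilon e^{-t}\sum_iA_{g_i}$. Thus $y(t)\in U$ for all large $t$, and (ii) applies. □

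**Construction for Example 4.3.** We balance the first harmonic of a rotating solution and control the other harmonics by a fixed point argument. This idea comes from the describing function method, see [2].

*Step 1: the problem.* Write $x=(\xi,p)\in\mathbb R\times\mathbb R^3$. Let $e_0,e_1,e_2$ be an orthonormal basis of $\mathbb R^3$ with $e_0=(1,1,1)^T/\sqrt3$. For an integer $q$ and $j=1,\dots,q$, put

$$\theta_j=2\pi j/q,\qquad a_j=\sqrt2\,e_0+\cos\theta_j\,e_1+\sin\theta_j\,e_2.$$

A unit vector orthogonal to $e_0$ has entries of modulus at most $\sqrt{2/3}$, so $a_j\ge0$. Define

$$f=-20\beta\xi-\tfrac k2\|p\|^2,\qquad g_0=\tfrac12(\xi^2-407)+0.76\|p\|^2,\qquad g_j=\tfrac12(\xi^2-400)-a_j^Tp-c.$$

We shall choose $(\beta,k,c)$ close to $(4,3,\frac{11}3)$. The following strict inequalities hold at that point, and hence on a closed ball around it:

$$c>\tfrac72,\qquad 0.76\cdot\frac{20\beta}{\sqrt{407}}>k,\qquad 0.76\Big(\frac{2\beta^2}{k^2}+1\Big)<\tfrac72. \tag{14}$$

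The constraints are convex, and the standing assumptions hold with Slater point $0$. By (14),

$$x^*=(\sqrt{407},0),\qquad \lambda_0^*=20\beta/\sqrt{407},\qquad \lambda_j^*=0\quad(j\ge1)$$

is a KKT point with $Q(\lambda^*/2)\succ0$. Evaluating (7) at any equilibrium gives $u=0$, and the KKT conditions then give $\lambda=\lambda^*$. So the equilibrium is unique.

For $\rho>0$, replacing $f(x)$ and $g_j(x)$, $0\le j\le q$, by $\rho^{-2}f(\rho x)$ and $g_j(\rho x)$ preserves all these properties and $A_f$. In the variable $\rho x$, the only change in (2) is that the constraint gradients are multiplied by $\rho^2$. We take $\rho^2=\sigma/q$, with $\sigma>0$ chosen below, and work in this variable.

Write $p=-\sqrt2\,\eta\,e_0-(\operatorname{Re}\zeta)e_1-(\operatorname{Im}\zeta)e_2$, with $\eta\in\mathbb R$ and $\zeta\in\mathbb C$. While $\lambda_0=0$ and $g_0<0$, the model consists of $\dot\lambda_j=\max\{g_j,-\lambda_j\}$ and

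$$\dot\xi=20\beta-S_0\xi,\qquad \dot\eta=k\eta-S_0,\qquad \dot\zeta=k\zeta-S_1, \tag{15}$$

where

$$S_l=\frac\sigma q\sum_{j=1}^q\nu_je^{\mathrm il\theta_j},\qquad g_j=\tfrac12(\xi^2-400)+2\eta+\operatorname{Re}(\zeta e^{-\mathrm i\theta_j})-c.$$

*Step 2: one multiplier.* For $0<\delta<\frac1{12}$ let $\gamma_0(t)=\cos t-1+2\delta$. Let $\mathcal B$ be the set of $2\pi$-periodic, $2$-Lipschitz functions $\gamma$ with $|\gamma-\gamma_0|\le\delta$. It is convex and compact in the uniform norm.

For $\gamma\in\mathcal B$, consider $\dot\ell=\max\{\gamma,-\ell\}$. Its period map sends $0$ to a non-negative value, and it decreases large values because $\gamma$ has negative mean. So there is a $2\pi$-periodic solution $\ell\ge0$. The difference of two distinct periodic solutions would be monotone, hence constant. This would force $\dot\ell=\gamma$, which is impossible, so $\ell$ is unique.

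Since $\dot\ell\le3\delta$, the total increase and the total decrease of $\ell$ over a period are each at most $6\pi\delta$. On $[\frac\pi2,\frac{3\pi}2]$ we have $\dot\ell\le-\min\{\frac12,\ell\}$. It follows that $\min\ell\le6\delta$ and $\ell\le(6+6\pi)\delta$. This bound and uniqueness show that $\ell$ depends continuously on $\gamma$.

Put $\phi=(\ell+\gamma)^+$ and $\psi=\frac12(\ell+\phi)$, and write $\hat\phi_l=\frac1{2\pi}\int_0^{2\pi}\phi\,e^{-\mathrm ilt}dt$. We have $\phi(0)>0$, and $\phi$ vanishes unless $1-\cos t\le(9+6\pi)\delta$. Hence $\hat\phi_1/\hat\phi_0\to1$ as $\delta\to0$, uniformly on $\mathcal B$. From $\dot\ell+\ell=\phi$ we get

$$\hat\psi_0=\hat\phi_0,\qquad \hat\psi_1=\tfrac14(3-\mathrm i)\hat\phi_1.$$

For small $\delta$ we can therefore define positive continuous functions $\sigma,k,\beta,c$ of $\gamma$ by

$$\sigma\hat\psi_1=k-\mathrm i,\qquad \beta=\sigma\hat\psi_0,\qquad c=2\beta/k+1-2\delta.$$

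As $\delta\to0$, $(\beta,k,c)\to(4,3,\frac{11}3)$ uniformly on $\mathcal B$. Fix $\delta$ so small that $(\beta,k,c)$ always lies in the ball of Step 1.

*Step 3: the periodic orbit.* Given $\gamma\in\mathcal B$, insert these parameters and $\nu_j(t)=\psi(t-\theta_j)$ into (15). Since $k>0$ and $S_0$ has positive mean, each of the three linear equations has a unique $2\pi$-periodic solution, depending continuously on $\gamma$. Define

$$\mathcal T\gamma=\tfrac12(\xi^2-400)+2\eta+\operatorname{Re}\zeta-c.$$

The functions $\sigma\psi$ are uniformly bounded and uniformly Lipschitz as $\gamma$ ranges over $\mathcal B$. So as $q\to\infty$, the Riemann sums $S_0$ and $S_1$ tend to $\beta$ and $(k-\mathrm i)e^{\mathrm it}$, uniformly in $t$ and $\gamma$. Consequently

$$(\xi,\eta,\zeta)\to(20,\ \beta/k,\ e^{\mathrm it}),\qquad \mathcal T\gamma\to\gamma_0$$

in $C^1$, uniformly on $\mathcal B$. For large $q$, therefore, $\mathcal T$ maps $\mathcal B$ into itself and $\zeta$ is non-constant. Also $g_0(x(t))<0$ for all $t$, by the last inequality in (14) and $\|p\|^2=2\eta^2+|\zeta|^2$.

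By Schauder's theorem, a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point. Take $\gamma=\mathcal T\gamma$, and use its parameters $\sigma,k,\beta,c$ in Step 1. Since $S_l(t-\theta_j)=e^{-\mathrm il\theta_j}S_l(t)$, uniqueness of the periodic solutions gives

$$\xi(t-\theta_j)=\xi(t),\qquad \eta(t-\theta_j)=\eta(t),\qquad \zeta(t-\theta_j)=e^{-\mathrm i\theta_j}\zeta(t).$$

Thus $g_j(x(t))=\gamma(t-\theta_j)$ for $j\ge1$. Hence $x(t)$, together with $\lambda_0=0$ and $\lambda_j(t)=\ell(t-\theta_j)$, is a non-constant periodic trajectory of the model. □
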